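\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{mechanism}{Mechanism}

\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CMON}{\ensuremath{\mathtt{CMON}}}
\newcommand{\dl}{\bar\delta}
\newcommand{\val}[2]{\langle #1,\,#2\rangle}

\title{Implicit Payment Computation with Priors:\\ Sublinear Loss in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we show that, given priors on the types, the cost of computing payments from a single call to the allocation rule can be sublinear in the number of agents $n$. The transformation of Babaioff, Kleinberg and Slivkins (EC 2013) makes any cycle-monotone rule truthful. With rebates capped at $1/\delta-1$ times an agent's value, it alters the bids with probability about $n\delta$. We extend it to rules that are cycle-monotone only in expectation over the priors. With the same cap, we reduce this probability to $O(\kappa\delta)$, where $\kappa\in[1,n]$ is an explicit parameter of the priors. The mechanism is Bayesian truthful within each group of a given partition of the agents, and the 2013 transformation is the case of singleton groups. A second transformation keeps dominant strategies and loses at most a $2\kappa\delta$ fraction of the expected welfare and revenue of any cycle-monotone rule.

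The loss is $O(n^{1-1/d}\delta)$ for radially non-increasing densities in dimension $d\geq2$. It is $O(\delta\log n)$ in any dimension if the types have an independent uniform scale factor. We prove a lower bound which shows that the first transformation is optimal up to a constant factor for all priors on positive values in single-parameter auctions, and that its rate $n^{1-1/d}$ is optimal in every dimension.
\end{abstract}

\xhdr{Keywords.} algorithmic mechanism design, multi-parameter mechanisms, single-call mechanisms.

\section{Introduction}

In this paper we show that priors on the agents' types make implicit payment computation both more general and cheaper. The setting is that of a mechanism which can run its allocation rule only once, for instance because the rule interacts with an environment that cannot be simulated.

Our starting point is the main theorem of \citet{BKS13}. It applies to any cycle-monotone (\CMON) rule on a multi-parameter domain with non-negative, rescalable types. Each bid is independently scaled down with probability $\delta$, and an agent whose bid was scaled down receives a rebate of $1/\delta-1$ times her reported value for the outcome. The resulting mechanism is truthful, and it runs the rule on the submitted bids with probability $(1-\delta)^n$. Thus rebates of order $n$ are needed to reproduce the rule with constant probability. \citet{WS12} proved that this tradeoff is optimal for dominant strategies in the worst case over bids. We improve it by using priors, in two ways, without raising the rebates.

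\xhdr{Bayesian cycle-monotonicity.}
Partition the agents into groups. An agent holds independent priors on the types in her own group, and the bids outside her group are arbitrary. We require cycle-monotonicity only in expectation over her group. This condition is necessary for truthfulness in the same sense. It is \CMON{} when the groups are singletons, and the much weaker Bayesian \CMON{} when there is one group.

Our main result (Theorem~\ref{thm:main}) turns every such rule into a truthful single-call mechanism that runs the rule on the submitted bids with probability at least
\[ 1-\delta\sum_{\text{groups } g}\min\{|g|,\;22\,\kappa_g\}. \]
The parameter $\kappa_g\in[1,|g|]$ measures how well a scaled-down type can hide among samples from the priors of $g$. For singleton groups the mechanism is exactly that of \citet{BKS13}. For one group, $n\delta$ becomes $O(n^{1-1/d}\delta)$ for a broad class of $d$-dimensional priors, and $O(\delta\log n)$ for another class with no limit on the dimension (Corollary~\ref{cor:rates}). The idea is to scale down many bids in the same run, so that each of these agents sees the others as a sample from the prior. Only scaled-down bids that are atypical for the prior need a run of their own. Theorem~\ref{thm:lower} gives a lower bound of the same form.

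\xhdr{Dominant strategies.}
Our second result (Theorem~\ref{thm:dsic}) has the same monotonicity hypothesis, incentive guarantee and rebate cap as \citet{BKS13}. It preserves a $1-2\kappa\delta$ fraction of the expected welfare and revenue of every \CMON{} rule, where $\kappa$ is the parameter of the set of all agents. The original transformation may preserve only a $(1-\delta)^n$ fraction, even for uniform priors.

\xhdr{Limitations.}
The priors must be independent and known. The gain in the first result needs Bayesian incentives inside the groups, and the gain in the second is in expectation over the bids. \citet{BKS13} also preserve worst-case approximation ratios up to a factor independent of $n$. We retain that guarantee only for singleton groups.

\xhdr{Related work.}
Single-call transformations were introduced by \citet{BKS10} for single-parameter domains. The journal version \citep{BKS15} includes the multi-parameter theorem. It remarks that the single-parameter result extends to Bayesian incentives. That extension needs monotonicity in expectation over the \emph{resampled} bids; monotonicity under the prior is not enough (Example~\ref{ex:fail}). \citet{WS12} characterize single-call reductions for monotone and for maximal-in-distributional-range rules. Our lower bound builds on their method of turning the payment identity into an identity between measures.

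The closest Bayesian result is the single-parameter transformation of \citet{Hartline12}, which occasionally replaces a bid by a fresh draw from the prior. Its expected welfare loss does not depend on $n$, but its rebates scale with the reciprocal of the prior density rather than with the agent's value. We borrow the use of fresh draws. Keeping the input of the rule distributed according to the prior is also the principle behind the Bayesian black-box reductions \citep{HL10,BH11,HKM11,DHKN17}. These produce Bayesian \CMON{} rules from arbitrary algorithms, but call the algorithm many times.

The parameter $\kappa$ is an instance of the max-Doeblin coefficient \citep{MS23}, whose logarithm is known as maximal leakage. We bound its tail by the threshold argument for prophet inequalities \citep{SC84}. One step of our construction is a form of fair contention resolution \citep{FV06}, with an additional independence requirement.

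\section{Preliminaries}

\xhdr{Types, outcomes, and mechanisms.}
We use the model of \citet{BKS13}. There are $n$ risk-neutral agents with quasi-linear utilities. A type $\theta\in\mT_i$ of agent $i$ is a real function on a set of outcomes. Types are \emph{non-negative} and \emph{rescalable}: $\theta\geq0$, and $t\theta\in\mT_i$ for all $t\in[0,1]$. For a lottery $a$ over outcomes, let $\val{\theta}{a}=\E_{o\sim a}\,\theta(o)$. With \emph{dot-product valuations}, a type is linearly parametrized by a vector in $\R^d_+$, and we identify the two. The single-parameter case is $d=1$. All maps are assumed measurable and all expected values finite.

An allocation rule $\mA$ maps bid vectors to random outcomes. It may depend on an external seed drawn from an unknown distribution. We fix this distribution and include it in all expectations. Our transformations do not depend on it. So the incentive guarantees hold \emph{stochastically} or \emph{ex post} (take point masses), whenever the monotonicity hypothesis does.

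\xhdr{Single-call transformations.}
Given the bids $b$ and a random seed $r$, a \emph{single-call transformation} computes a vector of types $x$, runs $\mA(x)$ once, implements the resulting outcome $o$, and charges payments $P_i(b,r,o)$. Its \emph{precision} is $\inf_b\Pr[x=b]$. A mechanism is \emph{normalized} if the zero bid pays zero. Fix $\delta\in(0,1)$, and write $\dl=\delta/(1-\delta)$. The payments are \emph{$\delta$-capped} if, for every realization,
\[ -\left(\tfrac1\delta-1\right)b_i(o)\;\leq\;P_i\;\leq\;b_i(o). \]
Such a mechanism is normalized and universally ex-post individually rational.

\xhdr{Truthfulness characterization.}
A map $a$ from $\mT_i$ to lotteries is \CMON{} if $\sum_{j=1}^m\val{\theta_j-\theta_{j-1}}{a(\theta_j)}\geq0$ for every cycle of types $\theta_0,\dots,\theta_m=\theta_0$. The rule $\mA$ is \CMON{} if each map $\mA(\cdot,b_{-i})$ is.

\begin{theorem}[\citealp{Rochet87}; see \citealp{BKS13}]\label{thm:rochet}
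The map $a$ is \CMON{} if and only if there are prices $p$ with $p(0)=0$ and $\val{\theta}{a(\theta)}-p(\theta)\geq\val{\theta}{a(y)}-p(y)$ for all $\theta,y\in\mT_i$. These prices are unique:
\begin{equation}\label{eq:price}
p(\theta)=\val{\theta}{a(\theta)}-\int_0^1\val{\theta}{a(t\theta)}\,dt.
\end{equation}
\end{theorem}

Taking $\theta=0$ in the inequality shows that $p\geq0$. By the payments \emph{of $\mA$} we mean the prices~\eqref{eq:price}.

\xhdr{Priors and groups.}
Let $\Pi$ be a partition of the agents into groups, and let $F_i$ be a prior on $\mT_i$. For $i\in g\in\Pi$, write $F_g=\bigotimes_{j\in g}F_j$ and $F_{-i}=\bigotimes_{j\in g\setminus\{i\}}F_j$. The point mass at $y$ is denoted $[y]$. Inequalities between measures are meant setwise.

A mechanism is \emph{$\Pi$-truthful} if, for every $i\in g$, every type of $i$, and all bids $b_{-g}$ outside $g$, truthful bidding maximizes the expected utility of $i$ when the other bids in $g$ are drawn from $F_{-i}$. The rule $\mA$ is \emph{$\Pi$-\CMON} if, for every $i\in g$ and every $b_{-g}$, the \emph{interim rule}
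\[ a(y)=\text{the law of }\mA(y,z,b_{-g}),\qquad z\sim F_{-i}, \]
is \CMON. By Theorem~\ref{thm:rochet}, this is necessary and sufficient for $\Pi$-truthful payments to exist. Every \CMON{} rule is $\Pi$-\CMON. Singleton groups give dominant strategies, and a single group gives Bayesian incentive compatibility.

\xhdr{Implicit payment computation without priors.}
Let $\chi\in(0,1)$ be a random variable with density $(1-\delta)t^{-\delta}$. Let $\xi=1$ with probability $1-\delta$, and $\xi=\chi$ otherwise. The transformation of \citet{BKS13} runs $\mA$ on $x_i=\xi_ib_i$, with independent copies $\xi_i$ of $\xi$. It charges $b_i(o)$ if $\xi_i=1$, and $(1-\frac1\delta)\,b_i(o)$ otherwise. The following lemma is the one-agent case of their theorem. We include a proof for completeness.

\begin{lemma}[\citealp{BKS13}]\label{lm:one}
Let $a$ be \CMON, with prices $p$. On bid $y$, draw $o\sim a(\xi y)$, and charge $y(o)$ if $\xi=1$ and $(1-\frac1\delta)\,y(o)$ otherwise. This mechanism is truthful, and its expected charge is at least $(1-\delta)\,p(y)$.
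\end{lemma}

\begin{proof}
The expected charge is $\E\val{y}{a(\xi y)}-\E\val{y}{a(\chi y)}$. If $t$ is uniform on $[0,1]$ and independent of $\xi$, then $t\xi$ has the law of $\chi$, because for $s\in(0,1)$
\[ \Pr[t\xi\leq s]=(1-\delta)s+\delta s^{1-\delta}+\delta s\int_s^1(1-\delta)u^{-1-\delta}\,du=s^{1-\delta}. \]
So by~\eqref{eq:price} the expected charge is $\E[p(\xi y)/\xi]\geq(1-\delta)p(y)$. The utility of type $\theta$ from bid $y$ is the expectation of $\big(\val{\xi\theta}{a(\xi y)}-p(\xi y)\big)/\xi$. For each value of $\xi$, this is maximized at $y=\theta$.
\end{proof}

\begin{example}\label{ex:fail}
Independent rescaling does not preserve Bayesian \CMON. Take two agents with values uniform on $[0,1]$. Never serve agent 2, and serve agent 1 exactly when the two bids lie on the same side of $\frac12$. Both interim rules are constant. After rescaling, $x_2<\frac12$ with some probability $\pi>\frac12$. A bid $b_1<\frac12$ is now served with probability $\pi$, and a bid $b_1>\frac12$ with probability at most $(1-\delta)(1-\pi)+\delta\pi<\pi$. No payments make this truthful.
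\end{example}

\section{The transformation with priors}

In this section we present our main result. We first define the parameter that governs it.

\xhdr{The parameter $\kappa$.}
Let $G_i$ be the law of $\chi b_i$, where $b_i\sim F_i$ is independent of $\chi$. Take the Lebesgue decomposition $G_i=L_iF_i+\sigma_i$, where $L_i\geq0$ is a density and $\sigma_i$ is concentrated on an $F_i$-null set $Z_i$. Write $|\cdot|$ for the total mass of a measure. For a group $g$, define
\begin{equation}\label{eq:kappa}
\kappa_g=\E_{x\sim F_g}\Big[\max_{i\in g}L_i(x_i)\Big]+\sum_{i\in g}|\sigma_i|.
\end{equation}
Since $\E L_i+|\sigma_i|=1$, we have $1\leq\kappa_g\leq|g|$. For intuition, draw a profile from $F_g$ and scale down the type of one random agent. An observer can identify that agent with probability $\kappa_g/|g|$ and no more. Note that $\kappa_g$ depends on $\delta$ but not on $\mA$.

\xhdr{The transformation.}
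The main technical tool is a way to hide scaled-down bids among samples from the priors.

\begin{definition}\label{def:plant}
A \emph{planting scheme of cost $K$} for $g$ is a randomized map from vectors $y=(y_j)_{j\in g}$ to pairs $(x_g,S)$, where $x_g$ is a vector of types and $S\subseteq g$ is the set of \emph{planted} agents. For each $i\in g$ and \emph{every} fixed $y_i\in\mT_i$, the following must hold when the other inputs $y_j\sim G_j$ are independent:
\begin{itemize}
\item[(P1)] the measure $\Pr[i\in S,\ x_g\in\cdot\,]$ equals $\frac1K\,[y_i]\otimes F_{-i}$;
\item[(P2)] the measure $\Pr[i\notin S,\ x_g\in\cdot\,]$ does not depend on $y_i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lm:plant}
Every group $g$ has a planting scheme of cost $K_g=\min\{|g|,\,22\kappa_g\}$.
\end{lemma}

The proof is deferred to Section~\ref{sec:plant}. For a singleton group the scheme is $x_i=y_i$, $S=\{i\}$, and it needs no prior. Define
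\[ \rho_g=\frac{1}{1+\dl K_g},\qquad \rho=\prod_{g\in\Pi}\rho_g. \]

\begin{mechanism}\label{mech:main}
Collect the bids $b$.
\begin{enumerate}
\item Independently for each group $g$, do the following. With probability $\rho_g$, set $x_g=b_g$ and call the agents of $g$ \emph{kept}. Otherwise, draw independent copies $\chi_j$ of $\chi$, and apply the planting scheme to $(\chi_jb_j)_{j\in g}$ to obtain $x_g$ and the planted agents.
\item Run $\mA(x)$ and implement its outcome $o$.
\item Charge agent $i$ the amount $b_i(o)$ if she is kept, $(1-\frac1\delta)\,b_i(o)$ if she is planted, and $0$ otherwise.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:main}
Take any domain with non-negative, rescalable types, any partition $\Pi$, any priors, and any $\delta\in(0,1)$. If $\mA$ is $\Pi$-\CMON, then Mechanism~\ref{mech:main} has the following properties.
\begin{itemize}
\item[(a)] [Structure] It is a single-call transformation. For singleton groups it coincides with the transformation of \citet{BKS13}.
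\item[(b)] [Incentives] It is $\Pi$-truthful and universally ex-post individually rational.
\item[(c)] [Performance] For every bid vector $b$, it runs $\mA$ on $b$ with probability at least
\[ \rho\;\geq\;1-\delta\sum_{g\in\Pi}\min\{|g|,\,22\kappa_g\}. \]
Hence each agent's expected value at $b$ is at least $\rho$ times her expected value under $\mA(b)$.
\item[(d)] [Payments] The payments are $\delta$-capped. In expectation over the other types in her group, each agent pays at least $\rho$ times her payment under $\mA$, and so a non-negative amount.
\end{itemize}
\end{theorem}

\begin{proof}
For a singleton group $K_g=1$ and $\rho_g=1-\delta$, which gives (a). The cap is immediate from step 3, and it implies individual rationality. All groups are kept with probability $\rho$, and $1-\rho_g=\delta K_g/(1+\delta(K_g-1))\leq\delta K_g$. Since types are non-negative, (c) follows.

It remains to prove truthfulness and the bound on expected payments. Fix $i\in g$, her bid $y$, and the bids $b_{-g}$. Draw the other bids in $g$ from $F_{-i}$, so that their scaled-down versions are independent with laws $G_j$. The vector $x_{-g}$ is independent of everything in $g$, and its law does not depend on $y$. Condition on it. Let $a$ be the interim rule of $i$ at $x_{-g}$, which is \CMON, and let $p$ be its prices. There are three cases.
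\begin{itemize}
\item With probability $\rho_g$, agent $i$ is kept. The outcome has law $a(y)$.
\item With probability $(1-\rho_g)/K_g=\dl\rho_g$, she is planted. By (P1), this event is independent of $\chi_i$, and the outcome has law $a(\chi_iy)$ given $\chi_i$.
\item Otherwise she pays nothing, and by (P2) the law of the outcome does not depend on $y$.
\end{itemize}
The first two probabilities are in the ratio $(1-\delta):\delta$, and they sum to $\rho_g/(1-\delta)$. So with this probability she faces the mechanism of Lemma~\ref{lm:one}, and with the remaining probability her bid is irrelevant. This proves truthfulness. By the same lemma, her expected payment given $x_{-g}$ is at least $\rho_g\,p(y)\geq0$. Finally, $x_{-g}=b_{-g}$ with probability at least $\rho/\rho_g$, which gives (d).
\end{proof}

\subsection{Proof of the main technical lemma (Lemma~\ref{lm:plant})}\label{sec:plant}

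Fix $g$ and write $\kappa=\kappa_g$. Let \emph{solo$(j)$} denote the following action: set $x_j=y_j$ and $S=\{j\}$, and draw the other coordinates from $F_{-j}$. Performing solo$(j)$ for a uniformly random $j\in g$ is a planting scheme of cost $|g|$. Indeed, (P1) is clear, and the measure in (P2) is $\frac1{|g|}\sum_{j\neq i}G_j\otimes F_{-j}$. It remains to achieve cost $K=22\kappa$.

\xhdr{Marking atypical inputs.}
Define $h_j(y)=1$ for $y\in Z_j$. For $y\notin Z_j$, define $h_j(y)=1-\kappa/\max\{\kappa,L_j(y)\}$. Let $H_j=h_jG_j$ and $q_j=|H_j|$. Then
\begin{equation}\label{eq:light}
G_j-H_j=\min\{L_j,\kappa\}\,F_j\leq\kappa F_j,\qquad q_j=\E(L_j-\kappa)_++|\sigma_j|.
\end{equation}
We claim that
\begin{equation}\label{eq:sumq}
\textstyle\sum_{j\in g}q_j\leq\kappa.
\end{equation}
Let $\pi=\Pr[\max_jL_j>\kappa]$ under $F_g$. We have $\pi<1$, because $\E\max_jL_j\leq\kappa$. Pointwise,
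\[ \max_jL_j\;\geq\;\kappa\,\one\{\max_jL_j>\kappa\}+\sum_j(L_j-\kappa)_+\prod_{l\neq j}\one\{L_l\leq\kappa\}. \]
Take expectations, use independence, and add $\sum_j|\sigma_j|$. This gives $\kappa\geq\kappa\pi+(1-\pi)\sum_jq_j$, which proves~\eqref{eq:sumq}.

The scheme \emph{marks} each agent $j$ independently with probability $h_j(y_j)$. If $y_j\sim G_j$, then $j$ is marked with probability $q_j$.

\xhdr{Resolving contention.}
Each marked agent needs a solo action. By (P2), her chance of getting one must not depend on the mark of any single other agent. We arrange this with weights.

Start with singleton \emph{blocks} of agents, and merge two blocks as long as their combined sum of the $q_j$ is at most $\frac12$. At the end, every non-singleton block has sum at most $\frac12$, and at most one block has sum at most $\frac14$. By~\eqref{eq:sumq} there are at most $1+4\kappa$ blocks. For an agent $j$, let $B_j$ be the set of the other agents in her block, and let $J$ be the set of marked agents in $B_j$. Define
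\[
w_j=\begin{cases}
\big(1-\sum_{l\in B_j}q_l\big)\big/\prod_{l\in B_j}(1-q_l)&\text{if }J=\emptyset,\\[2pt]
1\big/\prod_{l\in B_j\setminus\{m\}}(1-q_l)&\text{if }J=\{m\},\\[2pt]
0&\text{if }|J|\geq2.
\end{cases}
\]
These weights lie in $[0,2]$, and in each block at most two marked agents have a positive weight. So for every set of marks,
\begin{equation}\label{eq:wsum}
\textstyle\sum_{j\text{ marked}}w_j\leq4+16\kappa.
\end{equation}
The weight $w_j$ depends only on the marks of agents other than $j$. If each such agent $l$ is marked independently with probability $q_l$, then
\begin{equation}\label{eq:wmean}
\E w_j=1,\quad\text{and this remains true if the mark of any one agent $i\neq j$ is fixed arbitrarily.}
\end{equation}
To see this, note that $J=\emptyset$ contributes $1-\sum_{l\in B_j}q_l$ to $\E w_j$, and $J=\{m\}$ contributes $q_m$. The total is $1$. Fixing the mark of $i\notin B_j$ changes nothing. If $i\in B_j$ is fixed to be marked, then only $J=\{i\}$ contributes, and it contributes $1$. If $i\in B_j$ is fixed to be unmarked, then the contributions add up to
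\[ \frac{1-\sum_{l\in B_j}q_l+\sum_{m\in B_j\setminus\{i\}}q_m}{1-q_i}=1. \]

\xhdr{The scheme.}
By~\eqref{eq:light} and $q_j\leq1$, the following is a probability measure:
\[ \bar F_j=\tfrac1\kappa\big((\kappa+1)F_j-(G_j-H_j)-q_jF_j\big). \]
Given the marks, perform exactly one of the following actions.
\begin{itemize}
\item With probability $(\kappa+1)/K$, perform the \emph{joint} action, which treats the agents independently. With probability $\frac{\kappa}{\kappa+1}$, it draws $x_j\sim\bar F_j$. Otherwise, it draws $x_j\sim F_j$ if $j$ is marked, and sets $x_j=y_j$ and plants $j$ if $j$ is unmarked.
\item For each marked $j$, with probability $w_j/K$, perform solo$(j)$.
\item With the remaining probability, perform the \emph{idle} action: draw $x_g\sim F_g$ and plant nobody.
\end{itemize}
This is well defined, since by~\eqref{eq:wsum} the first two items have total probability at most $(17\kappa+5)/K\leq1$.

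\xhdr{Verification.}
Fix $i$, her input $y_i$, and her mark. The probability of the joint action does not depend on the marks. So in that action the coordinates $x_j$, $j\neq i$, are independent, with laws
\[ \tfrac1{\kappa+1}\big(\kappa\bar F_j+q_jF_j+G_j-H_j\big)=F_j. \]
The table shows $K$ times the contribution of each action to the law of $x_g$. The two solo rows use~\eqref{eq:wmean}, and the fact that $w_j$ is independent of the input and the mark of $j$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
action & $i$ unmarked & $i$ marked\\\hline
joint, $x_i$ drawn from $\bar F_i$ & $\kappa\,\bar F_i\otimes F_{-i}$ & $\kappa\,\bar F_i\otimes F_{-i}$\\
joint, otherwise & $[y_i]\otimes F_{-i}$ (planted) & $F_g$\\
solo$(i)$ & $0$ & $[y_i]\otimes F_{-i}$ (planted)\\
solo$(j)$, $j\neq i$ & $H_j\otimes F_{-j}$ & $H_j\otimes F_{-j}$\\
idle & a multiple of $F_g$ & a multiple of $F_g$
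\end{tabular}
\end{center}
In both columns the planted part is $[y_i]\otimes F_{-i}$, which gives (P1). In both columns the rest has the form
\[ \textstyle\kappa\,\bar F_i\otimes F_{-i}+\sum_{j\neq i}H_j\otimes F_{-j}+c\,F_g. \]
Its total mass is $K-1$, and this determines $c$. So the rest depends neither on the mark nor on $y_i$, which gives (P2).\qed

\section{Dominant strategies: expected welfare and revenue}

We now keep dominant strategies, and use the priors only to measure performance. The original transformation can do badly by this measure. Let the values be uniform on $[0,1]$, and serve agent 1 alone, exactly when all $n$ bids are at least $1-\epsilon$. This rule is \CMON. Since $\Pr[\xi_ib_i\geq1-\epsilon]=(1-\delta)\epsilon+O(\epsilon^2)$, the fraction of the expected welfare that survives tends to $(1-\delta)^n$ as $\epsilon\to0$. The reason is that rescaling depletes the high types. Our remedy is to replenish them with bid-independent draws.

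Let $\kappa$, $H_i$ and $q_i$ be defined as in Section~\ref{sec:plant}, for the set of all $n$ agents. By~\eqref{eq:light}, $R_i=\kappa F_i-(G_i-H_i)$ is a non-negative measure, of mass $\kappa-1+q_i$. Let $r_i=1/(1+\dl(\kappa+q_i))$.

\begin{mechanism}\label{mech:dsic}
Replace step 1 of Mechanism~\ref{mech:main} by the following, done independently for each agent $i$. With probability $r_i$, keep her and set $x_i=b_i$. With probability $\dl r_i$, plant her and set $x_i=\chi_ib_i$. With the remaining probability, which is $\dl r_i|R_i|$, draw $x_i$ from $R_i/|R_i|$.
\end{mechanism}

\begin{theorem}\label{thm:dsic}
Take any domain with non-negative, rescalable types, any priors, and any $\delta\in(0,1)$. If $\mA$ is \CMON, then Mechanism~\ref{mech:dsic} is a single-call transformation with the following properties.
\begin{itemize}
\item[(a)] [Incentives] It is truthful in dominant strategies, whether or not the priors are correct.
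\item[(b)] [Payments] The payments are $\delta$-capped, and non-negative in expectation for every bid vector.
\item[(c)] [Performance] Let the types be drawn independently from the priors. Then each agent's expected value and expected payment are at least $\beta$ times those under $\mA$, where
\[ \beta=\max\Big\{1-2\kappa\delta,\;\frac1{e\,(1+\dl\kappa)}\Big\}. \]
\end{itemize}
\end{theorem}

\begin{proof}
Condition on $x_{-i}$, and let $p(\cdot\,;x_{-i})$ be the prices of $\mA(\cdot,x_{-i})$. With probability $r_i/(1-\delta)$, agent $i$ faces the mechanism of Lemma~\ref{lm:one}. Otherwise she pays nothing and her bid is ignored. So she bids truthfully, and pays at least $r_i\,p(b_i;x_{-i})\geq0$ in expectation. This proves (a) and (b). Also, her expected value is at least $r_i\val{b_i}{\mA(b_i,x_{-i})}$.

Let $z=\dl\kappa$ and $s_j=(1+z)\,r_j=1/(1+\dl q_j/(1+z))$. If $b_j\sim F_j$, then $x_j$ has law
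\[ r_j\,(F_j+\dl G_j+\dl R_j)=r_j\big((1+z)F_j+\dl H_j\big)\;\geq\;s_jF_j. \]
The $x_j$ are independent, and values and prices are non-negative. So agent $i$ retains at least the following fraction of her expected value and of her expected payment:
\[ r_i\prod_{j\neq i}s_j=\frac1{1+z}\prod_js_j\;\geq\;\frac{e^{-z/(1+z)}}{1+z}. \]
The inequality uses $1/(1+u)\geq e^{-u}$ and~\eqref{eq:sumq}. The right-hand side is at least $1/(e(1+z))$. It is also at least $(1+z)^{-2}\geq1-2\kappa\delta$, because $z/(1+z)\leq\ln(1+z)$ and $1/(1+z)\geq1-\kappa\delta$.
\end{proof}

Since $\kappa\leq n$, the guarantee for fixed $\delta$ is $\Omega(1/n)$ for \emph{all} priors, in place of $(1-\delta)^n$.

\section{Guarantees for specific priors}

To bound $\kappa_g$ we use the following description of it.

\begin{lemma}\label{lm:lub}
Among the measures that dominate $G_i\otimes F_{-i}$ for all $i\in g$, there is a least one, $Q_g$, and $|Q_g|=\kappa_g$. Moreover, there are disjoint sets $D_i$ such that $Q_g$ is the sum over $i$ of the restrictions of $G_i\otimes F_{-i}$ to $D_i$.
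\end{lemma}

\begin{proof}
Let $Q_g=(\max_iL_i)\,F_g+\sum_i\sigma_i\otimes F_{-i}$. It dominates each $G_i\otimes F_{-i}$ and has mass $\kappa_g$. Put $x$ in $D_i$ if $i$ is the only index with $x_i\in Z_i$, or if there is no such index and $i$ is the first maximizer of $L_i(x_i)$. Then $Q_g$ agrees with $G_i\otimes F_{-i}$ on $D_i$, and vanishes outside $\bigcup_iD_i$. So it is the least such measure.
\end{proof}

For $C,\alpha\geq1$, call a prior $F$ \emph{$(C,\alpha)$-unimodal} if, for $b\sim F$ and all $t\in(0,1]$, the law of $tb$ is at most $Ct^{-\alpha}F$. For $C=1$ this is the $\alpha$-unimodality of \citet{OS70}. Here are two families of examples.
\begin{itemize}
\item Let $F$ have a density $f$ on $\R^d_+$ with $f(x/t)\leq Cf(x)$ for all $t\in(0,1]$. Then $F$ is $(C,d)$-unimodal, since $tb$ has density $t^{-d}f(x/t)$. With $C=1$ this covers the uniform distribution on any body that is star-shaped about $0$, and products of exponential or half-normal distributions. It also covers any density that varies by a factor of at most $C$ on such a body.
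\item Let $b=U\theta$, where $\theta$ is an \emph{arbitrary} random type in any domain, and $U$ is independent of $\theta$ and uniform on $[0,1]$. The law of $b$ is $(1,1)$-unimodal, since $tU$ has density at most $1/t$.
\end{itemize}
Define $\psi_\alpha(k)=1+\int_1^ks^{-1/\alpha}\,ds$. Then $\psi_1(k)=1+\ln k$, and $k^{1-1/\alpha}\leq\psi_\alpha(k)\leq2k^{1-1/\alpha}$ for $\alpha\geq2$.

\begin{lemma}\label{lm:rates}
Let $|g|=k$.
\begin{itemize}
\item[(a)] If all priors in $g$ are $(C,\alpha)$-unimodal and $\delta\psi_\alpha(k)\leq1$, then $\kappa_g\leq eC\,\psi_\alpha(k)$.
\item[(b)] If all priors in $g$ have distribution function $s^\alpha$ on $[0,1]$, then $\kappa_g\geq(1-1/e)\,\psi_\alpha(k)$.
\item[(c)] If all priors in $g$ equal a fixed $F$ that has a positive density on a set in $\R^d_+$ that is star-shaped about $0$, and no mass elsewhere, then $\kappa_g=o(k)$, uniformly over $\delta\leq\frac12$.
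\end{itemize}
\end{lemma}

\begin{proof}
Since $\Pr[\chi^{-\alpha}>s]=s^{-(1-\delta)/\alpha}$ for $s\geq1$, the quantity $\mu=\E\min\{k,\chi^{-\alpha}\}$ satisfies
\[ \psi_\alpha(k)\;\leq\;\mu\;\leq\;k^{\delta/\alpha}\,\psi_\alpha(k). \]

(a) Let $\tau=k^{-1/\alpha}$ and $\lambda=C\,\E[\chi^{-\alpha}\one\{\chi\geq\tau\}]$. Splitting on whether $\chi\geq\tau$ gives $G_i\leq\lambda F_i+G_i'$, where $|G_i'|=\Pr[\chi<\tau]$. So $\lambda F_g+\sum_iG_i'\otimes F_{-i}$ dominates every $G_i\otimes F_{-i}$. By Lemma~\ref{lm:lub}, $\kappa_g\leq\lambda+k\Pr[\chi<\tau]\leq C\mu$. Finally $k^{\delta/\alpha}\leq e$, because $\delta\ln k\leq\delta\psi_\alpha(k)\leq1$.

(b) Here $\sigma_i=0$ and $L_i(s)=\E[\chi^{-\alpha}\one\{\chi\geq s\}]$, which decreases in $s$. The maximum in~\eqref{eq:kappa} is attained at the smallest coordinate, so
\[ \kappa_g=\E\big[\chi^{-\alpha}\big(1-(1-\chi^\alpha)^k\big)\big]\geq(1-1/e)\,\mu. \]
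We used $1-(1-u)^k\geq(1-1/e)\min\{1,ku\}$ for $u\in[0,1]$.

(c) The measures $G_i$ are absolutely continuous with respect to $F$. Let $L^*$ be the density of $G_i$ with respect to $F$ when $\delta=\frac12$. For $\delta\leq\frac12$ we have $(1-\delta)t^{-\delta}\leq t^{-1/2}$, so $L_i\leq2L^*$. Hence $\kappa_g\leq\lambda+k\,\E(2L^*-\lambda)_+$ for every $\lambda>0$. The last expectation tends to $0$ as $\lambda\to\infty$.
\end{proof}

\begin{corollary}\label{cor:rates}
Let all $n$ priors be $(C,\alpha)$-unimodal. With a single group, Mechanism~\ref{mech:main} has precision at least $1-22eC\,\delta\,\psi_\alpha(n)$. Mechanism~\ref{mech:dsic} retains at least a $1-2eC\,\delta\,\psi_\alpha(n)$ fraction of the expected welfare and revenue.
\end{corollary}

\begin{proof}
Both claims are trivial if $\delta\psi_\alpha(n)>1$. Otherwise combine Lemma~\ref{lm:rates}(a) with Theorems~\ref{thm:main} and~\ref{thm:dsic}.
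\end{proof}

So a loss of $\epsilon$ requires rebates of only $O(n^{1-1/d}/\epsilon)$ times the value in the first family (for constant $C$ and $d\geq2$), and $O(\log n/\epsilon)$ times the value in the second. The transformation of \citet{BKS13} requires order $n/\epsilon$.

\section{An impossibility result for single-call transformations}

In this section we bound the precision of every single-call transformation. Assume there are outcomes $o_0,o_1,\dots,o_n$ such that every type of agent $i$ assigns value $0$ to $o_j$ for all $j\neq i$. In an auction, $o_0$ allocates nothing and $o_i$ gives everything to agent $i$. For a vector of types $x$, let $v(x)=(x_1(o_1),\dots,x_n(o_n))$. Let $\hat F_i$ be the law of $b_i(o_i)$ for $b_i\sim F_i$, and assume that it has no atom at $0$. Define $\hat G_i$, $\hat Q_g$ and $\hat\kappa_g$ from these one-dimensional priors.

\begin{theorem}\label{thm:lower}
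Suppose that a single-call transformation turns every deterministic \CMON{} rule into a normalized, $\Pi$-truthful mechanism with $P_i\geq-(\frac1\delta-1)\,b_i(o)$ for every realization. Then its precision is at most
\[ \prod_{g\in\Pi}\frac1{1+\dl\,\hat\kappa_g}. \]
\end{theorem}

\begin{proof}
Let $z=v(x)$, where $x$ is the vector on which the rule is run. The law of $z$ depends on the bids but not on the rule.

\xhdr{An inequality between measures.}
Fix $i\in g$ and $b_{-g}$. Let $M_\theta$ be the law of $z$ when $i$ bids $\theta$ and the other bids in $g$ are drawn from $F_{-i}$. We claim that, whenever $\theta(o_i)>0$,
\begin{equation}\label{eq:key}
M_\theta\;\geq\;\delta\int_0^1M_{t\theta}\,dt.
\end{equation}
For the constant rule $o_0$, truthfulness and normalization force an expected payment of $0$. The cap gives $P_i(b,r,o_0)\geq0$. Hence $P_i(b,r,o_0)=0$ almost surely. The constant rule $o_i$ likewise has expected payment $0$, so $P_i(b,r,o_i)$ is integrable.

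Consider a set $E=\{z:z_i\geq c,\ z_{-i}\in E'\}$, where $c\geq0$ and $E'$ is Borel. Let the rule output $o_i$ if $v(x)\in E$, and $o_0$ otherwise. This rule is \CMON: it offers agent $i$ either nothing or a posted price, and the other agents are indifferent. Applying~\eqref{eq:price} to the transformed mechanism, we find that the truthful utility of type $\theta$ is
\[ \E\big[(\theta(o_i)-P_i(b,r,o_i))\,\one\{z\in E\}\big]=\theta(o_i)\int_0^1M_{t\theta}(E)\,dt. \]
Both sides are finite signed measures in $E$. The sets considered are closed under intersection, include the whole space, and generate the Borel sets. So the identity holds for every Borel set $E$. By the cap, the left-hand side is at most $\theta(o_i)M_\theta(E)/\delta$. This proves~\eqref{eq:key}. The inequality remains true if some of the bids $b_{-g}$ are drawn at random, independently of the bids in $g$.

\xhdr{Induction over the groups.}
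Let $\rho^*$ be the precision, and order the groups $g_1,\dots,g_m$. Define
\[ \Lambda_\ell=\rho^*\bigotimes_{j\leq\ell}\big(\hat F_{g_j}+\dl\,\hat Q_{g_j}\big). \]
We claim the following. If the bids of the first $\ell$ groups are drawn from the priors, and the remaining bids $b'$ are arbitrary, then the law of $z$ dominates $\Lambda_\ell\otimes[v(b')]$. For $\ell=0$ this follows from the definition of precision. For $\ell=m$ it gives $|\Lambda_m|\leq1$, which is the theorem, by Lemma~\ref{lm:lub}.

Assume the claim for $\ell$, and let $g=g_{\ell+1}$. Draw the bids of the first $\ell+1$ groups from the priors, and fix the bids $b'$ of the later groups. By the induction hypothesis, applied for each $b_g$,
\begin{equation}\label{eq:same}
\Pr[z_g=v(b_g),\ z\in\cdot\,]\;\geq\;\Lambda_\ell\otimes\hat F_g\otimes[v(b')].
\end{equation}
Fix $i\in g$. Let $\Theta=\Lambda_\ell\otimes\hat F_{-i}\otimes[v(b')]$, a measure on the coordinates other than $i$. From now on $M_\theta$ is also averaged over the first $\ell$ groups. Let $\nu_k(u)$ be the law of $u$ times a product of $k$ independent uniform variables on $[0,1]$. For all $N\geq0$ and all $\theta$ with $u=\theta(o_i)>0$,
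\[ M_\theta\;\geq\;\sum_{k=0}^N\delta^k\,\nu_k(u)\otimes\Theta. \]
For $N=0$ this is the induction hypothesis. Given the bound for $N$, inequality~\eqref{eq:key} shows that $M_\theta$ dominates the sum of the terms $k=1,\dots,N+1$. These terms are concentrated on $\{z_i<u\}$, and the term $k=0$ is concentrated on $\{z_i=u\}$. So the two bounds add up to the bound for $N+1$.

For $k\geq1$, the measure $\nu_k(1)$ has density $(\ln\frac1t)^{k-1}/(k-1)!$. Hence $\sum_{k\geq1}\delta^k\nu_k(1)$ has density $\delta t^{-\delta}$, which is $\dl$ times the density of $\chi$. Let $N\to\infty$, restrict to $\{z_i<u\}$, and average over $\theta\sim F_i$. We obtain
\[ \Pr[z_g\neq v(b_g),\ z\in\cdot\,]\;\geq\;\dl\;\Lambda_\ell\otimes(\hat G_i\otimes\hat F_{-i})\otimes[v(b')]. \]
The left-hand side does not depend on $i$. Use this bound on the set $\{z_g\in D_i\}$ from Lemma~\ref{lm:lub}, and sum over $i\in g$. This shows that the left-hand side dominates $\dl\,\Lambda_\ell\otimes\hat Q_g\otimes[v(b')]$. Adding~\eqref{eq:same} completes the induction.
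\end{proof}

\xhdr{Consequences.}
If $\hat\kappa_g=|g|$ for all groups, then the bound equals the guarantee $\rho$ of Theorem~\ref{thm:main}. This is the case for singleton groups, where we recover the optimality of $(1-\delta)^n$ \citep{WS12}. It is also the case for all discrete priors, since $\hat G_i$ has no atoms.

In a single-parameter auction $\hat\kappa_g=\kappa_g$. Since $1+22u\leq(1+u)^{22}$, the guarantee $\rho$ is at least the 22nd power of the optimal precision. So for \emph{all} priors on positive values and all partitions, $1-\rho$ is within a factor of $22$ of the best possible.

For a multi-parameter example, take $d\geq2$ items and a single group of $n$ additive bidders, with values uniform on the simplex $\{y\in\R^d_+:\sum_ly_l\leq1\}$. This prior is $(1,d)$-unimodal, and the value of the grand bundle has distribution function $s^d$. By Corollary~\ref{cor:rates}, Lemma~\ref{lm:rates}(b) and Theorem~\ref{thm:lower}, the least possible probability of altering the bids is
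\[ \Theta\big(\min\{1,\ \delta\,n^{1-1/d}\}\big), \]
with constants independent of $d$. For $d=1$ the same argument gives $\Theta(\min\{1,\delta(1+\ln n)\})$.

These rates do not change if we ask only that the \emph{outcome} agree with $\mA(b)$ with probability $1-\eta$, for all deterministic \CMON{} rules and all $b$. Indeed, let $n\geq2$, and consider the rule that outputs $o_i$ if $x_{-i}=b_{-i}$ and $o_0$ otherwise. It is \CMON, so $\Pr[x_{-i}=b_{-i}]\geq1-\eta$. Taking $i=1$ and $i=2$ shows that the precision is at least $1-2\eta$.

\medskip
\noindent{\bf Open Problem}: \emph{Determine the optimal precision for multi-parameter priors with $\hat\kappa_g\ll\kappa_g$, and decide whether the loss in Theorem~\ref{thm:dsic} is optimal.}

\end{document}
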